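# The Price of Preplanned Topology Switching in Overdamped Time Coordination of Multiple UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two ways of switching the directed network of $n$ UAVs that run the standard second-order time-coordination controller: feedback from the whole fleet, and a schedule fixed before the mission. Performance is the worst-case spread of the virtual times under componentwise bounded disturbances. The coupling gain $a$ and damping gain $b$ are assumed to satisfy $b^2\ge 4ad$, where $d$ is the largest in-degree. For every jointly connected family of digraphs and every causal switching law with finite disturbance gain, we construct one fictitious disturbance. The law's response to it, replayed in open loop, coordinates the fleet exponentially from every initial state, and the disturbance gain grows by a factor of at most $O(\log^2(2r))$. Here $r\le n$ is the number of roots of the union digraph. The exponent 2 cannot be lowered: for every large prime $n$, there is a family of at most $n2^n$ topologies on which every preplanned schedule loses a factor $\Omega((\log n/\log\log n)^2)$.

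## I. INTRODUCTION

Cooperative missions such as simultaneous arrival and sequential landing require UAVs to progress along their trajectories in step. In the framework of [1], each UAV has a virtual time, which a decentralized controller adjusts using the virtual times of its neighbors. When bandwidth is limited, only some links can be active at once, and the order in which they are activated becomes a design variable.

State-dependent topology switching has been used for consensus in [2], [3]. It is awkward to implement, because the state of the fleet is the very information that the network is supposed to carry. Kang, Yoon, Cichella, Hovakimyan, and Voulgaris [4] proposed an attractive remedy: apply a state-feedback switching law to a simulated auxiliary system, and use the resulting signal on the real fleet. Their decay estimate, however, is obtained along one simulated trajectory and is then used for all initial states. This step can fail (Remark 1). Later work proves coordination over given digraphs that are connected in an integral sense [5], [6]. It does not say whether a simulated feedback law can replace a real one, or how much performance is lost.

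For general switched linear systems the loss can be unlimited, since state-dependent switching may stabilize a system that no single signal stabilizes [7], [8]. The two notions of stabilizability coincide for discrete-time positive systems [9] and consensus systems [10]. For consensus this equivalence is qualitative, and the direct argument of contracting one basis vector after another loses a factor of order $n\log n$.

The closest quantitative result is the cut-matching game of Khandekar, Rao, and Vazirani [11], extended to directed matchings in [12]. There, random projections are used to obtain a mixing product of $O(\log^2 n)$ matchings. That analysis uses doubly stochastic matrices, whereas general digraphs conserve no average and may erase the information held by most of the fleet.

The contributions of this paper, both for $b^2\ge4ad$, are as follows.

1) Any causal switching law with finite disturbance gain can be run on a suitably disturbed simulation instead of the real fleet, at a loss of $O(\log^2(2r))$ in that gain (Theorem 1). The law is used only as a black box. The loss does not depend on the number of topologies or on the number of UAVs that only receive.

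2) There are families of topologies on which every preplanned signal, however fast it switches, loses a factor $\Omega((\log n/\log\log n)^2)$ (Theorem 2). Thus the first bound is optimal up to a factor $O((\log\log n)^2)$.

Section II fixes notation, Section III recalls the path-following framework, and Section IV states the problem. Section V constructs the switching signal and proves the main result. Section VI gives the lower bound, and Section VII concludes.

## II. PRELIMINARIES

### A. Graph Theory

In a digraph on $n$ nodes, $\mathcal N_i$ is the set of nodes from which node $i$ receives, and $|\mathcal N_i|$ is its in-degree. The Laplacian is given by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. A *root* is a node whose information can reach every node along directed paths. A node that transmits to a root is itself a root.

### B. Stochastic Matrices

Let $\operatorname{osc}z=\max_i z_i-\min_i z_i$, which is a seminorm. A matrix $P$ is *stochastic* if its rows are probability vectors. Let $\tau(P)$ be the least number such that $\operatorname{osc}(Pz)\le\tau(P)\operatorname{osc}z$ for all $z$. Then $\tau(P)\le1$, and $\tau$ is submultiplicative. For probability vectors $p,p'$,

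$$|(p-p')^\top z|\le\tfrac12\|p-p'\|_1\operatorname{osc}z. \tag{1}$$

Norms without a subscript are Euclidean.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Trajectory Generation

We use the setting of [1], [4]. Each of $n\ge2$ UAVs is assigned a trajectory $p_{d,i}$ and follows the virtual target $p_{d,i}(\gamma_i(t))$, where $\gamma_i$ is its virtual time. Its speed and acceleration limits are expressed as

$$|\dot\gamma_i-1|\le\dot\gamma_{max},\qquad|\ddot\gamma_i|\le\ddot\gamma_{max}. \tag{2}$$

The desired pace $\dot\gamma_d$ satisfies $|\dot\gamma_d-1|\le\dot\gamma_{d,max}$ and $|\ddot\gamma_d|\le\ddot\gamma_{d,max}$.

### B. Path Following

Let $e_{PF,i}$ be the vector from UAV $i$ to its virtual target. An onboard controller is assumed to maintain $\|e_{PF,i}\|\le\rho$. This error enters the coordination loop through

$$\bar\alpha_i=\frac{\dot p_{d,i}^\top e_{PF,i}}{\|\dot p_{d,i}\|+\delta},\qquad\delta>0,$$

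so $|\bar\alpha_i|\le\rho$.

## IV. PROBLEM FORMULATION: TIME COORDINATION

The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$ for all $i,j$. The controller of [1], [4] is

$$\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i(t)}(\gamma_i-\gamma_j)-\bar\alpha_i,\qquad a,b>0. \tag{3}$$

**Assumption 1.** Communication has no delay. The topology at time $t$ is $\mathcal D_{\sigma(t)}$, chosen from digraphs $\mathcal D_1,\dots,\mathcal D_m$ with Laplacians $L_1,\dots,L_m$. The *switching signal* $\sigma$ is right-continuous and has finitely many jumps in each bounded interval.

**Assumption 2.** The union of $\mathcal D_1,\dots,\mathcal D_m$ has $r\ge1$ roots.

Every root transmits, so $r$ is at most the number of UAVs with a transmitter.

**Assumption 3.** All in-degrees in each $\mathcal D_i$ are at most $d$, and $b^2\ge4ad$.

For example, the gains $a=0.75$, $b=1.82$ of [4] satisfy this with $d=1$.

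Put $x=\gamma-\gamma_d1_n$ and $w=-\bar\alpha-\ddot\gamma_d1_n$. Then (3) reads

$$\ddot x+b\dot x+aL_{\sigma(t)}x=w. \tag{4}$$

As usual in input-to-state analysis, we treat $w$ as an arbitrary bounded input. It is *admissible* if it is piecewise continuous with values in $[-1,1]^n$.

A *causal law* $\Sigma$ maps admissible disturbances to switching signals so that, for every $t$, $w=w'$ on $[0,t)$ implies $\Sigma(w)=\Sigma(w')$ on $[0,t)$. Its *disturbance gain* is

$$G(\Sigma)=\sup_{w\text{ admissible}}\ \sup_{t\ge0}\ \operatorname{osc}x(t),$$

where $x$ solves (4) with $\sigma=\Sigma(w)$ and $x(0)=\dot x(0)=0$. Note that $\operatorname{osc}x=\max_{i,j}|\gamma_i-\gamma_j|$.

Causal laws include all well-posed state-feedback laws, with or without memory, and even laws that measure the disturbance. A law is *preplanned* if $\Sigma(w)$ does not depend on $w$. Let $G_{fb}$ and $G_{pre}$ be the infima of $G$ over causal and preplanned laws, respectively. Clearly $G_{fb}\le G_{pre}$.

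*Problem (Preplanned Time Coordination):* Given a causal law, construct a preplanned signal that coordinates the fleet from every initial state with a comparable disturbance gain, and determine how large $G_{pre}/G_{fb}$ can be.

## V. MAIN RESULT

Assumptions 1–3 hold throughout this section. We begin with a standard change of variables for second-order consensus (see, e.g., [13]). Let

$$\beta=b/2,\qquad\kappa=2a/b,\qquad y=x+\dot x/\beta,\qquad z=[x^\top\ y^\top]^\top.$$

Then $\kappa\beta=a$, Assumption 3 says that $\kappa d\le\beta$, and (4) becomes

$$\dot x=\beta(y-x),\qquad\dot y=\beta(x-y)-\kappa L_\sigma x+w/\beta. \tag{5}$$

Both coordination objectives hold exactly when $\operatorname{osc}z=0$.

**Lemma 1.** *For every signal, the transition matrix $\Phi(t,s)$, $t\ge s$, of (5) is stochastic. If $\|w(\cdot)\|_\infty\le\bar w$, then*

$$\operatorname{osc}z(t)\le\operatorname{osc}\big(\Phi(t,s)z(s)\big)+\frac{4\bar w}{b}\int_s^t\tau(\Phi(t,u))\,du. \tag{6}$$

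*Proof.* The system matrix of (5) has zero row sums. Its off-diagonal entries are nonnegative because $\kappa d\le\beta$. Hence $\Phi$ is stochastic. The input vector $[0^\top\ w^\top/\beta]^\top$ has oscillation at most $4\bar w/b$, and (6) follows by variation of constants. ∎

*Remark 1.* Decay of one auxiliary trajectory does not imply coordination. The law in [4] uses $\bar L_i=QL_iQ^\top$, where the rows of $Q$ are an orthonormal basis of $1_n^\perp$, and simulates $\dot\phi=-\frac ab\bar L_\sigma\phi$ from some $\phi_0\neq0$.

Take $n=3$. Let $\mathcal D_1$ consist of the link from UAV 1 to UAV 2, and $\mathcal D_2$ of the link from UAV 1 to UAV 3. Then $\bar L_1+\bar L_2$ is the identity, and so is the Lyapunov matrix in [4]. The law therefore selects an index maximizing $\phi^\top\bar L_i\phi$, and keeps it while $2\phi^\top\bar L_i\phi\ge\mu_i\|\phi\|^2$, where $\mu_i<1$.

For $\phi_0=Q[0\ 1\ 0]^\top$ we have $\bar L_1\phi_0=\phi_0$ and $\bar L_2\phi_0=0$, so $\mathcal D_1$ is kept forever. Although $\phi$ decays exponentially, UAV 3 never receives anything, and a constant disturbance on it produces an unbounded error.

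Our design has two ingredients. The first makes a causal law contract any chosen vector, by feeding it a disturbance generated from an auxiliary system. Using free solutions as inputs is a classical device in Perron-type stability theorems [14]. From now on, fix a causal law $\Sigma$ with $G(\Sigma)\le g<\infty$, and put

$$T=100\,bg.$$

**Lemma 2.** *Let an admissible disturbance be given on $[0,t_0)$, and let $f\in[-1,1]^{2n}$. The disturbance has an admissible, piecewise constant continuation over $[t_0,t_0+T)$ for which the signal produced by $\Sigma$ satisfies*

$$\operatorname{osc}\big(\Phi(t_0+T,t_0)f\big)\le\tfrac14.$$

*Proof.* We first derive two bounds. Apply the constant disturbance $[1\ {-1}\ 0\ \cdots\ 0]^\top$. Since $\|L_\sigma x\|_\infty\le d\operatorname{osc}x\le dg$, the difference $e=x_1-x_2$ satisfies $\ddot e+b\dot e\ge2-2adg$. As $e$ is bounded,

$$g\ge1/(ad)\ge4/b^2. \tag{7}$$

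Next, by (5), $v=y-x$ satisfies

$$\dot v=-bv-\kappa L_\sigma x+w/\beta. \tag{8}$$

Along any run of $\Sigma$ from rest, this gives $\|v\|_\infty\le g/2+2/b^2\le g$. Therefore

$$\operatorname{osc}z\le\operatorname{osc}x+2\|v\|_\infty\le3g. \tag{9}$$

Now measure time from $t_0$. Define the auxiliary state $[\phi^\top\ \psi^\top]^\top=\Phi(t,0)f$, whose entries remain in $[-1,1]$, and set

$$h(t)=\frac{bt-1+e^{-bt}}{b^2},\qquad\hat w(t)=e^{-bt}\phi(t)+(1-e^{-bt})\psi(t).$$

The vector $\hat w$ lies in $[-1,1]^n$. The entries of $\dot\phi$ and $\dot\psi$ are at most $b$ in absolute value, so $\|\dot{\hat w}\|_\infty\le3b$.

We have $h(0)=\dot h(0)=0$ and $\ddot h+b\dot h=1$. Since $\phi$ solves the unforced equation (4) and $\dot\phi=\beta(\psi-\phi)$,

$$\Big(\frac{d^2}{dt^2}+b\frac d{dt}+aL_\sigma\Big)(h\phi)=\phi+2\dot h\dot\phi=\hat w. \tag{10}$$

Let $\eta=1/(1200b)$, and define $w(t)=\hat w(j\eta)$ on $[j\eta,(j+1)\eta)\cap[0,T)$. This definition is not circular. By causality, the disturbance before $j\eta$ determines the signal before $j\eta$, which determines $\hat w(j\eta)$.

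For the resulting signal, (10) and linearity give

$$x=x^0+h\phi+\tilde x,$$

where $x^0$ is the free response to the state at $t_0$ and $\tilde x$ is the response from rest to $w-\hat w$. By hypothesis $\operatorname{osc}x\le g$, and by (9) $\operatorname{osc}x^0\le3g$. By (6), $\operatorname{osc}\tilde x\le(4/b)(3b\eta)T=g$. Hence $h\operatorname{osc}\phi\le5g$ on $[0,T]$.

On $[T/2,T]$, (7) gives $h\ge50g-1/b^2\ge49g$, so $\operatorname{osc}\phi\le5/49$ there. Applying (8) to the unforced auxiliary system on this interval yields

$$\|\psi(T)-\phi(T)\|_\infty\le2e^{-bT/2}+\tfrac5{98}.$$

Since $bT/2\ge200$, we obtain $\operatorname{osc}(\Phi(T,0)f)\le10/49+4e^{-200}<1/4$. ∎

We refer to one application of Lemma 2 as *serving $f$*.

The second ingredient shows that logarithmically many vectors suffice to contract a whole Euclidean point set, for every stochastic matrix that contracts those vectors. The vectors are the random Fourier features of [15]. The idea of querying random functions of the rows of the current transition matrix comes from [11].

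**Lemma 3.** *Let $u_1,\dots,u_N$, $N\ge2$, be points of a Euclidean space with pairwise distances at most $D>0$, and let $k=\lceil2048\ln(2N^2)\rceil$. There are $f_1,\dots,f_k\in[-1,1]^N$ such that, for all probability vectors $p,p'\in\mathbb R^N$,*

$$\max_l|(p-p')^\top f_l|\le\tfrac14\quad\Longrightarrow\quad\Big\|\sum_i(p_i-p_i')u_i\Big\|^2\le\frac{D^2}2.$$

*Proof.* Independently draw centered Gaussian vectors $\omega_l$ with covariance $2D^{-2}\mathbb I$ and uniform phases $\vartheta_l\in[0,2\pi)$. Set

$$f_l(i)=\cos(\omega_l^\top u_i+\vartheta_l),\qquad s_{ij}=\frac{\|u_i-u_j\|^2}{D^2},\qquad H_{ij}=\frac1k\sum_l\big(f_l(i)-f_l(j)\big)^2.$$

Each squared difference lies in $[0,4]$ and has mean $1-\mathbb E\cos(\omega_l^\top(u_i-u_j))=1-e^{-s_{ij}}$. By Hoeffding's inequality and a union bound, the event

$$|H_{ij}-(1-e^{-s_{ij}})|\le\tfrac1{16}\quad\text{for all }i,j \tag{11}$$

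has probability at least $1-N^2e^{-k/2048}\ge1/2$. Fix a draw satisfying (11).

Let $\theta=1-e^{-1}>5/8$. On $[0,1]$, the second derivative of $1-e^{-s}$ lies in $[-1,0]$, so $0\le1-e^{-s}-\theta s\le1/8$. Consequently,

$$H_{ij}=\theta s_{ij}+\tfrac1{16}+E_{ij},\qquad|E_{ij}|\le\tfrac18.$$

Put $c=p-p'$, so that $\sum_ic_i=0$ and $\|c\|_1\le2$. For any vectors $v_i$,

$$\Big\|\sum_ic_iv_i\Big\|^2=-\frac12\sum_{i,j}c_ic_j\|v_i-v_j\|^2.$$

Apply this identity to the points $u_i$ and to the entries of each $f_l$. The constant $1/16$ cancels, and

$$\frac\theta{D^2}\Big\|\sum_ic_iu_i\Big\|^2=\frac1k\sum_l(c^\top f_l)^2+\frac12\sum_{i,j}c_ic_jE_{ij}\le\frac1{16}+\frac14.$$

Dividing by $\theta>5/8$ proves the claim. ∎

We now construct the switching signal. Let $\mathcal I$ index the $2r$ coordinates of $z$ that belong to roots. Roots receive only from roots, so in every transition matrix the rows indexed by $\mathcal I$ are supported on $\mathcal I$. Put

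$$k=\lceil2048\ln(8r^2)\rceil,\qquad R=\lceil\log_2r\rceil+3,\qquad K=kR+1,\qquad\Theta=KT.$$

Run $\Sigma$ on a simulated copy of (4), starting from rest, and repeat the following *cycle* of duration $\Theta$.

1. Set $M=\mathbb I_{2n}$.
2. For $j=1,\dots,R$, perform the following *round*.
   - Apply Lemma 3 to the rows of $M$ indexed by $\mathcal I$, with $D^2=2^{2-j}$. Extend $f_1,\dots,f_k$ by zeros outside $\mathcal I$.
   - Set $P=\mathbb I_{2n}$. For $l=1,\dots,k$, serve $Pf_l$ and replace $P$ by $\Phi P$, where $\Phi$ is the transition matrix of the segment just produced.
   - Replace $M$ by $PM$.
3. Serve the vector $f^*$ that equals $-1$ on $\mathcal I$ and $+1$ elsewhere.

The proof below verifies that the stated $D$ is valid. Let $w^*$ be the fictitious disturbance produced in this way, and let $\sigma^*=\Sigma(w^*)$.

*Remark 2.* The construction uses no measurement of the real fleet. Since $\sigma^*$ is an output of $\Sigma$, it obeys every constraint that all outputs of $\Sigma$ obey. Examples are a dwell time, a restriction on the order of topologies, and a bound on the amount of communication as measured in [4].

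The main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\Sigma$ be a causal law with $G(\Sigma)\le g<\infty$. Switch the network according to $\sigma^*$, or according to the periodic repetition of its first cycle. Then, for every initial state and every disturbance with $\|w(\cdot)\|_\infty\le\bar w$,*

$$\operatorname{osc}z(t)\le2^{-\lfloor t/\Theta\rfloor}\operatorname{osc}z(0)+1200\,Kg\,\bar w. \tag{12}$$

*In particular, there is an absolute constant $C$ such that*

$$G_{fb}\le G_{pre}\le C\ln^2(2r)\,G_{fb}. \tag{13}$$

*Moreover, the controller (3) satisfies (2) whenever $B=\operatorname{osc}z(0)+1200Kg(\rho+\ddot\gamma_{d,max})$ satisfies*

$$\dot\gamma_{d,max}+\tfrac12bB\le\dot\gamma_{max},\qquad\tfrac34b^2B+\rho\le\ddot\gamma_{max}. \tag{14}$$

*Proof.* Consider one cycle. We claim that, after $j$ rounds, the rows of $M$ indexed by $\mathcal I$ have pairwise squared distances at most $2^{1-j}$. This holds for $j=0$.

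In round $j$, we have $\operatorname{osc}(Pf_l)\le1/4$ just after the $l$th update of $P$. Later updates multiply $P$ on the left by stochastic matrices, so all $k$ inequalities hold at the end of the round. Any two rows of $P$ indexed by $\mathcal I$ are then probability vectors on $\mathcal I$ that satisfy the premise of Lemma 3. The corresponding rows of $PM$ have squared distance at most $D^2/2=2^{1-j}$, which proves the claim.

After $R$ rounds, these rows are supported on $2r$ coordinates, so their pairwise $\ell_1$ distances are at most

$$\sqrt{2r\cdot2^{1-R}}\le1/\sqrt2.$$

Let $z\in[0,1]^{2n}$. Then $Mz\in[0,1]^{2n}$. By (1), its entries indexed by $\mathcal I$ lie in an interval $[c_1,c_2]\subset[0,1]$ of length at most $3/8$.

Let $\Phi^*$ be the transition matrix of Step 3. The vector $\Phi^*f^*$ equals $-1$ on $\mathcal I$ and has oscillation at most $1/4$. Hence every row of $\Phi^*$ has mass at most $1/8$ outside $\mathcal I$. All entries of $\Phi^*Mz$ therefore lie in

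$$\big[\tfrac78c_1,\ \tfrac78c_2+\tfrac18\big],$$

an interval of length less than $1/2$. Thus the transition matrix of each cycle has $\tau\le1/2$.

The interval $[0,t]$ contains $\lfloor t/\Theta\rfloor$ full cycles, and $[s,t]$ contains at least $\lfloor(t-s)/\Theta\rfloor-1$. It follows that

$$\tau(\Phi(t,0))\le2^{-\lfloor t/\Theta\rfloor},\qquad\int_0^t\tau(\Phi(t,s))\,ds\le3\Theta.$$

Since $12\Theta/b=1200Kg$, (6) gives (12). As $K=O(\ln^2(2r))$, taking $z(0)=0$ and the infimum over $\Sigma$ gives (13).

Finally, the disturbance in (3) is bounded by $\rho+\ddot\gamma_{d,max}$, so $\operatorname{osc}z\le B$ at all times. Therefore

$$|\dot\gamma_i-\dot\gamma_d|=\beta|y_i-x_i|\le\tfrac12bB,\qquad|\ddot\gamma_i|\le\tfrac12b^2B+adB+\rho\le\tfrac34b^2B+\rho,$$

and (14) implies (2). ∎

*Remark 3.* If $r=1$, as in the example of [4], one auxiliary initial state does suffice, provided that it is $f^*$ and is served repeatedly. The root receives nothing, so by (8) one segment multiplies the unforced difference of its two coordinates by $e^{-bT}<3/8$. That segment can replace Step 2, and (12) holds with $K=2$.

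*Remark 4.* The numerical constants are conservative. Condition (11) can be checked directly, and at most two draws are needed on average. A cycle may also be stopped as soon as its transition matrix has $\tau\le1/2$.

## VI. A WORST-CASE EXAMPLE

This section shows that the exponent 2 in (13) cannot be lowered. The topologies will be matchings, so $d=1$. Feedback can pair the leading half of the fleet with the lagging half in one step. However, every matching is short on average in a certain metric, and we show that under a fixed signal information only diffuses in that metric.

Short geometric matchings were used for cut-matching lower bounds in [16], [17]. Flat tori whose dual lattices have no short vectors were used for nonembeddability results in [18]. Lemma 5 below is a time-varying, second-order relative of Ball's Markov type inequality [19].

We use the following theorem of Peyre [20, Theorem 1]. For probability measures $\mu,\mu'$ on a connected Riemannian manifold, the quadratic Wasserstein distance satisfies

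$$W_2(\mu,\mu')\le2\sup\Big\{\Big|\int F\,d(\mu-\mu')\Big|:\ F\in C^1,\ \int\|\nabla F\|^2d\mu\le1\Big\}. \tag{15}$$

Let $n$ be a large prime, and label the UAVs by $\mathbb Z_n$. Put

$$\nu=\Big\lfloor\frac{\ln n}{\ln\ln n}\Big\rfloor,\qquad q=n^{1/\nu},\qquad\Delta=\frac{q\sqrt\nu}{20},\qquad\ell=\frac{21q}{\sqrt\nu}.$$

Then $\Delta/\ell=\nu/420$. For large $n$, we also have $q\ge\ln n\ge\nu\ge10$ and $n\ge10q$. For a surjective homomorphism $\chi:\mathbb Z^\nu\to\mathbb Z_n$, write

$$|i|_\chi=\min\{\|v\|:\chi(v)=i\}.$$

**Lemma 4.** *The homomorphism $\chi$ can be chosen so that the following hold.*

*a) At most $2^{-\nu}n$ elements of $\mathbb Z_n$ satisfy $|i|_\chi\le\Delta$.*

*b) For any disjoint sets $S,S'\subset\mathbb Z_n$ of size $(n-1)/2$, there is an involution $J$ that exchanges $S$ with $S'$, fixes the remaining element, and satisfies $\sum_i|J(i)-i|_\chi^2\le n\ell^2$.*

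*Proof.* The unit ball of $\mathbb R^\nu$ has volume at most $(2\pi e/\nu)^{\nu/2}\le(5/\sqrt\nu)^\nu$. Placing a unit cube around each integer point gives

$$\#\{v\in\mathbb Z^\nu:\|v\|\le s\}\le\big(5s/\sqrt\nu+5/2\big)^\nu. \tag{16}$$

For $s=\Delta$, this is at most $(q/2)^\nu=2^{-\nu}n$. Thus a) holds for every $\chi$.

Let $\lambda=\sqrt\nu/(20q)<1$, and draw $c$ uniformly from $\{0,\dots,n-1\}^\nu$. For each $j=1,\dots,n-1$, the vector $jc$ is uniform modulo $n$. By (16) with $s=n\lambda$, the probability that $jc/n+\mathbb Z^\nu$ contains a vector of norm at most $\lambda$ is at most

$$\Big(\frac1{4q}+\frac5{2n}\Big)^\nu\le\frac{2^{-\nu}}n.$$

Fix $c$ for which none of these $n-1$ events occurs. Then $c\ne0$, so $\chi(v)=c^\top v\bmod n$ is surjective.

The lattice $\Lambda=\ker\chi$ has dual $\mathbb Z^\nu+\mathbb Zc/n$, whose nonzero vectors all have norm greater than $\lambda$. Let $\mu$ be the uniform probability measure on the flat torus $\mathbb R^\nu/\Lambda$. Fourier expansion gives

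$$\operatorname{Var}_\mu F\le(2\pi\lambda)^{-2}\int\|\nabla F\|^2d\mu. \tag{17}$$

The unit cubes centered at integer points divide the torus into $n$ cells of equal measure, labeled by $\chi$. The centers of cells $i$ and $j$ are at distance $|i-j|_\chi$.

Let $\mu_S$ be uniform on the cells of $S$. Its density with respect to $\mu$ has variance $n/|S|-1\le2$. By (15), (17), and the Cauchy–Schwarz inequality, $W_2(\mu,\mu_S)\le\sqrt2/(\pi\lambda)$. The same holds for $S'$, so

$$W_2(\mu_S,\mu_{S'})<1/\lambda=20q/\sqrt\nu.$$

Moving two coupled points to their cell centers changes their distance by at most $\sqrt\nu\le q/\sqrt\nu$. Hence the uniform distributions on $S$ and $S'$ have a coupling with mean squared distance at most $\ell^2$. By the Birkhoff–von Neumann theorem, this coupling is a mixture of bijections, one of which satisfies the same bound. That bijection and its inverse define $J$. ∎

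For each pair $S,S'$, include the topology in which $i$ and $J(i)$ receive from each other whenever $J(i)\ne i$. There are at most $n2^n$ such topologies. Each Laplacian is given by $(Lx)_i=x_i-x_{J(i)}$, so it is symmetric with eigenvalues in $\{0,2\}$.

The union is connected. Otherwise it would have a component of size at most $(n-1)/2$, and choosing $S$ to contain that component would give a contradiction. Thus $r=n$.

**Lemma 5.** *Let $b^2\ge4a$. For every switching signal on this family and all $t\ge s$,*

$$\frac1n\sum_i\ \sum_{j:\,|j-i|_\chi\le\Delta}[\Phi(t,s)]_{x_i,y_j}\ \ge\ \frac{1-e^{-b(t-s)}}2-\frac{2\kappa\ell^2(t-s)}{\Delta^2}. \tag{18}$$

*Proof.* For each matching $J$, choose shortest vectors $\zeta_i\in\mathbb Z^\nu$ with $\chi(\zeta_i)=J(i)-i$ and $\zeta_{J(i)}=-\zeta_i$. The stacked vector satisfies $\|\zeta\|^2\le n\ell^2$.

By (5), $\Phi(t,s)$ is the transition matrix of a Markov chain on the $2n$ coordinates, run backward from time $t$ to time $s$. With $J$ the currently active matching, its jumps are

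- $x_i\to y_i$ at rate $\beta$;
- $y_i\to x_i$ at rate $\beta-\kappa$;
- $y_i\to x_{J(i)}$ at rate $\kappa$.

Let $Z$ be the sum of the vectors $\zeta_i$ over the jumps of the third kind. It has finite moments, since the number of jumps is Poisson. If the chain starts at UAV $i$ and ends at UAV $j$, then $\chi(Z)=j-i$, so $|j-i|_\chi\le\|Z\|$.

Fix $s$. Let $\xi_i(t)$ and $\xi_i'(t)$ be the means of $Z$ when the chain starts at $x_i$ and at $y_i$, respectively. Let $U(t)$ be the sum of $\mathbb E\|Z\|^2$ over all $2n$ starting coordinates. These quantities vanish at $t=s$. Conditioning on the first instant of the motion gives, between switching times,

$$\dot\xi=\beta(\xi'-\xi),\qquad\dot\xi'=\beta(\xi-\xi')-\kappa L\xi+\kappa\zeta,$$

$$\dot U=\kappa\sum_i\big(\|\zeta_i\|^2+2\zeta_i^\top\xi_{J(i)}\big)=\kappa\|\zeta\|^2-2\kappa\langle\zeta,\xi\rangle.$$

In the last equation, the second moments cancel because the generator has zero column sums.

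Set $V=U+\|\xi\|^2+\|\xi'\|^2$ and $e=\xi'-\xi$. Then

$$\dot V=\kappa\|\zeta\|^2+2\kappa\langle\zeta,e\rangle-2\beta\|e\|^2-2\kappa\langle\xi',L\xi\rangle.$$

Since $0\preceq L\preceq2\mathbb I$,

$$4\langle\xi',L\xi\rangle=\langle\xi+\xi',L(\xi+\xi')\rangle-\langle e,Le\rangle\ge-2\|e\|^2.$$

Using $\beta\ge\kappa$, we obtain

$$\dot V\le\kappa\big(\|\zeta\|^2+2\langle\zeta,e\rangle-\|e\|^2\big)\le2\kappa\|\zeta\|^2\le2\kappa n\ell^2.$$

As $V$ is continuous, $U(t)\le2\kappa n\ell^2(t-s)$.

Now start the chain at $x_i$ with $i$ uniform. By Markov's inequality, $\|Z\|>\Delta$ has probability at most $2\kappa\ell^2(t-s)/\Delta^2$. The chain alternates between $x$- and $y$-coordinates at rate $\beta$, so it ends at a $y$-coordinate with probability $(1-e^{-b(t-s)})/2$. Subtracting the first probability from the second gives (18). ∎

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ such that, for every prime $n\ge n_0$ and all gains with $b^2\ge4a>0$, the family constructed above satisfies*

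$$G_{fb}\le\frac{30}a,\qquad G_{pre}\ge\frac{c_0}a\Big(\frac{\ln n}{\ln\ln n}\Big)^2.$$

*The lower bound holds even if only constant disturbances are allowed.*

*Proof.* We first give a feedback law. At each multiple of $T_0=3/\kappa$, sort the numbers $(x_i+y_i)/2$. Let $S$ and $S'$ be the lowest and highest $(n-1)/2$ UAVs, and hold the corresponding matching for time $T_0$.

Consider the free response over one such interval, starting from oscillation $\Omega$. For a pair $i,J(i)$, let $\bar x,\bar y$ be the half-sums of its coordinates and $\tilde x,\tilde y$ the half-differences. The fixed point of $J$ is regarded as paired with itself.

The center $(\bar x+\bar y)/2$ is constant. It is the average of one sorted value at or below the median and one at or above it. All centers therefore lie in an interval of length $\Omega/2$.

The difference $\bar y-\bar x$ decays as $e^{-bt}$, and

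$$\frac d{dt}(\tilde x^2+\tilde y^2)=-2\beta(\tilde x^2+\tilde y^2)+4(\beta-\kappa)\tilde x\tilde y\le-2\kappa(\tilde x^2+\tilde y^2).$$

Hence each coordinate is within $2\Omega e^{-\kappa t}$ of its center. At time $T_0$, the free response has oscillation at most $(1/2+4e^{-3})\Omega\le3\Omega/4$.

By (6), an admissible disturbance adds at most $4T_0/b=6/a$ during one interval. Starting from rest, $\operatorname{osc}z$ is thus at most $24/a$ at the sampling times and at most $30/a$ between them.

Now fix any switching signal. For $i\in\mathbb Z_n$, let $w^{(i)}$ be the constant disturbance equal to $1$ on $\{j:|j-i|_\chi\le\Delta\}$ and to $0$ elsewhere. Let $x^{(i)}$ be the response from rest, and put

$$t^*=\frac{\Delta^2}{8\kappa\ell^2}.$$

For large $n$, we have $bt^*\ge\Delta^2/(4\ell^2)\ge8$. Variation of constants and (18) give

$$\frac1n\sum_ix_i^{(i)}(t^*)\ge\frac1\beta\Big(\frac{t^*}2-\frac1{2b}-\frac{\kappa\ell^2(t^*)^2}{\Delta^2}\Big)\ge\frac{5t^*}{16\beta}.$$

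The Laplacians are symmetric, so the fleet average of $x^{(i)}$ solves (4) with no coupling term. By Lemma 4a), it is at most $2^{-\nu}t^*/b\le t^*/(16\beta)$ at time $t^*$. Consequently,

$$\frac1n\sum_i\operatorname{osc}x^{(i)}(t^*)\ge\frac{t^*}{4\beta}=\frac1{32a}\Big(\frac\nu{420}\Big)^2. \tag{19}$$

At least one of the disturbances $w^{(i)}$ produces an error this large, which proves the theorem. ∎

*Remark 5.* The disturbances $w^{(i)}$ do not depend on the signal. Taking expectations in (19) shows that the lower bound also applies to the expected error of any random schedule drawn independently of the disturbance.

## VII. CONCLUSION

When $b^2\ge4ad$, any causal topology-switching law with finite disturbance gain can be run on a simulation and replayed on the real fleet. With the fictitious disturbance constructed here, the gain grows by at most a factor $O(\log^2(2r))$, where $r$ is the number of roots. On some families of topologies, every preplanned signal loses a factor $\Omega((\log n/\log\log n)^2)$. We have not closed the remaining $(\log\log n)^2$ gap, and we make no claim for $b^2<4ad$.
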